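# On the Necessity of Independence for Tractable Neurosymbolic Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic neurosymbolic systems usually treat symbols as conditionally independent. This limits the uncertainty they can express, but it lets one perception model be combined efficiently with every compiled constraint. Small mixtures of independent distributions keep this property. We prove a converse. For every distribution, the circuit size needed to approximate its posteriors under polynomial-size decision diagrams is polynomially equivalent to the number of independent distributions whose sum dominates it on most of its mass. The lower bound is unconditional, assumes nothing about how the distribution is represented, and lets the circuit choose a new structure for each constraint. As a consequence, a model that is tractable for all compiled constraints has only logarithmic mutual information across any split of its variables, and it remains biased towards deterministic solutions.

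## 1 Introduction

A probabilistic *neurosymbolic* system has two parts: a neural model that outputs a distribution over symbols, and a program that reasons about them (Manhaeve et al., 2018; Xu et al., 2018). When the symbols are independent, the parts can be designed separately. Any constraint that compiles into a small circuit can be evaluated under any prediction of the network. Van Krieken et al. (2024) showed that this convenience has a price, which the following extension of their example illustrates.

**Example 1.1.** A perception model watches $r$ traffic lights, none of which can show red and green together. There are $3^r$ possible worlds. An independent distribution that obeys the rule must exclude one colour at every light, so it keeps at most $2^r$ of them. We can repair this with a joint distribution for each light. But a second program may relate different lights and read the variables in another order. Can the repaired model, or some better one, still be used with every such program?

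Van Krieken et al. left the trade-off between expressivity and tractability open, and analysed mixtures of independent distributions as a first step. It is known that multiplying two circuits of different structure is hard in the worst case (Vergari et al., 2021). This rules out particular architectures. It leaves open whether some other family of distributions is much more expressive than mixtures and equally easy to reason with.

We show that, for inference with circuits, there is no such family. A few independent distributions *cover* a distribution $p$ if their sum is at least $p$ on most of its mass. We prove that $p$ is tractable for all compiled constraints if and only if it has a polynomial-size cover. The main work is a lower bound that applies to each distribution individually: given any $p$ without a small cover, we construct a small program under which no small circuits approximate its posteriors.

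## 2 Background and Notation

**Probabilistic neurosymbolic learning.** A *world* is a vector $w\in\{0,\dots,d-1\}^n$, where $2\le d\le n$. The Boolean case is $d=2$. We fix the input of the perception model, so its output is a distribution $p$ over worlds. A distribution is *independent* if it is the product of its $n$ marginals.

A *constraint* $\varphi$ is a Boolean function of the world. The worlds that satisfy it are *possible*, and its *semantic loss* is $-\log p(\varphi)$. A *program* $\beta$ maps worlds to labels and gives one constraint $\varphi_y(w)=[\beta(w)=y]$ per label. We write $p(y)=p(\varphi_y)$ and call $p(w\mid y)=p(w)\varphi_y(w)/p(y)$ the *posterior*.

**Compiled constraints.** A constraint has *width* $\omega$ if it is computed by an ordered decision diagram that reads every variable, in some order, and has at most $\omega$ nodes per level. A program has width $\omega$ if all its constraints do.

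**Example 2.1 (Addition).** In multi-digit MNIST Addition, a world consists of two $\ell$-digit numbers and the label is their sum. This program has constant width, since a diagram can check one column at a time. The label $10^\ell-1$ has $10^\ell$ possible worlds.

**Circuits.** A circuit is a rooted acyclic graph of leaves, products and sums. The *scope* of a node is the set of variables below it, and the root has scope $[n]=\{1,\dots,n\}$. A leaf is a function of one variable. A product has two children with disjoint scopes. A sum is a weighted combination of children with equal scopes. The *size* is the number of nodes and edges. A *vtree* is a binary tree whose leaves are the variables, and we identify each of its nodes with the set of variables below it.

Our circuits compute probability distributions and may be of either of two kinds.

- **Monotone.** Leaves are distributions and sums are convex combinations. No common structure or determinism is required.
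- **Structured.** All products split their scopes according to one vtree. Leaves and weights may be negative or complex. This includes tensor trains and squared structured circuits (Loconte et al., 2024).

**Information.** Logarithms are in base 2. We write $H$, $I$ and $D$ for entropy, mutual information and KL divergence. A random world is $W$, its restriction to a set of variables $A$ is $W_A$, and $\bar A=[n]\setminus A$. The notation $O(\cdot)$ hides absolute constants only.

## 3 The limits of dropping the independence assumption

### 3.1 Tractable models are covered by few independent distributions

Exact inference by compilation multiplies the perception model with the constraint, which produces a circuit for the posterior. We ask for much less than this. The circuit may be chosen separately for each label, with unlimited effort. It may underestimate probabilities by a polynomial factor, and it may fail entirely on a small part of the mass.

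**Theorem 3.1 (Tractability, informal).** *The posteriors of $p$ under all programs of polynomial width have such circuits of polynomial size if and only if polynomially many independent distributions cover $p$.*

So, up to a polynomial, the best general way to reason with $p$ is to use a mixture of independent distributions in its place. The remaining discrepancy can be corrected by importance sampling.

### 3.2 Tractable models remain biased towards deterministic solutions

An independent distribution with zero semantic loss on Example 2.1 must select a single world. Theorem 3.1 shows how much any other model can improve on this.

**Theorem 3.2 (Determinism, informal).** *A model that is tractable for all compiled constraints, and has zero semantic loss on an addition constraint, puts almost all its mass on polynomially many worlds.*

This holds even when exponentially many worlds are possible. Similarly, no such model is close to the uniform belief over the $3^r$ worlds of Example 1.1 (Appendix A).

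## 4 Characterising tractable perception models

Section 4.1 states the main theorem. Section 4.2 proves its upper bound, Section 4.3 describes its lower bound, and Section 4.4 derives consequences. The full proof of the lower bound is in Appendices B and C.

### 4.1 When is a perception model tractable?

**Definition 4.1 (Cover number).** $N_\varepsilon(p)$ is the least $N$ for which there are independent distributions $q_1,\dots,q_N$, not necessarily distinct, with
$$\Pr_{W\sim p}\Big[p(W)>\sum_{i=1}^N q_i(W)\Big]\le\varepsilon .$$
The worlds with $p(w)\le\sum_i q_i(w)$ are *covered*.

**Definition 4.2 (Inference cost).** $S_\varepsilon(p,\beta)$ is the least integer $S$ for which there are circuits of size at most $S$, computing a distribution $f_y$ for each label $y$, with
$$\Pr_{W\sim p,\ Y=\beta(W)}\big[p(W\mid Y)>S\,f_Y(W)\big]\le\varepsilon .$$
We write $S^*_\varepsilon(p)$ for the maximum of $S_\varepsilon(p,\beta)$ over programs of width $4n^{32}$.

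Exact circuits for the posteriors meet this condition, and so do circuits within total variation distance $\varepsilon/2$ of them. A lower bound on the cost therefore applies to both.

**Theorem 4.3 (Covers determine inference cost).** *There is an absolute constant $C$ such that the following hold for every distribution $p$ and every $0<\varepsilon\le1/2$.*

1. *Every program $\beta$ of width $\omega$ satisfies $S_{2\varepsilon}(p,\beta)\le C\,nd\omega\,N_\varepsilon(p)/\varepsilon$.*
2. *Conversely, $N_\varepsilon(p)\le\big(n\,S^*_{\varepsilon/(100n)}(p)/\varepsilon\big)^{C}$.*

Call a family of distributions *universally tractable* if $S_\varepsilon(p,\beta)$ is bounded by one polynomial in $n$, $1/\varepsilon$ and the width of $\beta$, for all its members and all programs. The theorem immediately gives a classification.

**Corollary 4.4 (Classification).** *A family is universally tractable if and only if its cover numbers are bounded by a polynomial in $n$ and $1/\varepsilon$.*

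Covering cannot be replaced here by closeness to a mixture in total variation (Appendix A).

### 4.2 Inference from a cover

*Proof of Theorem 4.3(1).* Let $q=\frac1N\sum_i q_i$ be the mixture of an optimal cover. For each component, turn each node of the diagram for $\varphi_y$ into a sum over the values of its variable, weighted by that component's probabilities. Remove nodes of mass zero and normalise. Mixing the results gives a monotone circuit of size $O(Nnd\omega)$ for $f_y=q(\cdot\mid y)$. If $q(y)=0$, let $f_y$ be uniform.

The labels with $q(y)>p(y)/\varepsilon$ have total $p$-probability at most $\varepsilon$. For any other label $y$ and any covered world with that label,
$$p(w\mid y)\le \frac{Nq(w)}{p(y)}\le\frac N\varepsilon f_y(w).\qquad\square$$

A cover also lets us compute the semantic loss, provided we can evaluate $p(w)$. Suppose $\varepsilon\le\delta^2$. By Markov's inequality, with probability at least $1-2\delta$ the label satisfies $q(y)\le p(y)/\delta$ and at most a $\delta$ fraction of its posterior is uncovered. For such a label, draw $w\sim q(\cdot\mid y)$. Return $q(y)p(w)/q(w)$ if $w$ is covered, and $0$ otherwise.

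This estimate has mean in $[(1-\delta)p(y),\,p(y)]$ and variance at most $Np(y)^2/\delta$. By Chebyshev's inequality, the average of $\lceil N/\delta^4\rceil$ draws has relative error at most $2\delta$ with probability at least $1-\delta$.

### 4.3 A hard program for every distribution

We build a cover one component at a time.

**Proposition 4.5 (Finding a component).** *Let $S=S^*_{\varepsilon/(100n)}(p)$. For every set of worlds $E$ with $p(E)>\varepsilon$, there is an independent distribution $q$ with*
$$\sum_{w\in E}\sqrt{p(w)q(w)}\ \ge\ \alpha,\qquad\text{where }\alpha=(\varepsilon/nS)^{O(1)} .$$

*Proof of Theorem 4.3(2), given the proposition.* Put $M=\lceil4/\alpha^2\rceil$ and start with an empty list. While the set $E$ of uncovered worlds has mass above $\varepsilon$, take $q$ from the proposition and add $M$ copies of it to the list.

The worlds with $p(w)>Mq(w)$ contribute at most $M^{-1/2}\le\alpha/2$ to the sum in the proposition. By Cauchy–Schwarz, the other worlds of $E$ have mass at least $\alpha^2/4\ge1/M$, and they are now covered. There are thus at most $M$ rounds, and $N_\varepsilon(p)\le M^2$. $\square$

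To prove the proposition, we need a program that forces every circuit to separate two nearly random sets of variables. The difficulty is that the circuit is chosen after the program, so it can adapt to any randomness in the program. We therefore take randomness from the world itself and hide it from the label.

**Definition 4.6 (Seeded program).** Let $Q$ be the power of two with $n^{16}\le Q<2n^{16}$, and identify the $d$ values with distinct elements of the field $\mathbb F_Q$. Fix a set $U\subseteq[n]$ and an integer $m$. Put each variable independently into one of the *blocks* $B_1,\dots,B_m$, uniformly at random. Draw independent uniform $a_i,b_i\in\mathbb F_Q$ for $i\in U$. Define the *seeds* $\sigma=(\sigma_1,\dots,\sigma_m)$ and the label $\beta=(\beta_1,\dots,\beta_m)$ by
$$\sigma_j(w)=\sum_{i\in B_j\cap U}a_iw_i,\qquad
\beta_j(w)=\sum_{i\in B_j\cap U}b_iw_i+\sum_{i\in B_j\setminus U}w_i\,\sigma_j(w)^i .$$

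A diagram for $\varphi_y$ reads one block at a time, beginning with the block's variables in $U$. It stores two field elements and has one rejecting state. Hence its width is at most $Q^2+1\le4n^{32}$.

*Proof sketch of Proposition 4.5.* Choose $U$ to carry just enough entropy that the seeds are unpredictable given the label. For most worlds, some circuit node then splits the variables into two nearly independent sides that both contribute unpredictably to the seeds.

Changing a block's variables outside $U$ on one side preserves the label only if the seed is a root of a nonzero polynomial. The other side makes this unlikely. So many blocks are almost fixed on the first side, and many are almost fixed on the second. It follows that two large unions of blocks are nearly independent.

The circuit chooses these unions, but a coupling removes the resulting bias. A uniformly random split of the variables then has little mutual information, and this yields the independent distribution $q$. Appendix C gives the full proof.

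### 4.4 What tractable models can express

**Corollary 4.7 (Dependence).** *Let $S=S^*_{1/(100n^3)}(p)$. There is a mixture $q$ of $(nS)^{O(1)}$ independent distributions with $D(p\|q)=O(\log nS)$. Moreover, $I(W_A;W_{\bar A})=O(\log nS)$ for every $A\subseteq[n]$.*

*Proof.* Take an optimal cover for $\varepsilon=1/n^2$, of size $N=(nS)^{O(1)}$. Let $q$ be the average of its mixture and the uniform distribution. Then $p/q\le2N$ on covered worlds and $p/q\le2d^n$ everywhere, so $D(p\|q)\le\log N+2$.

Given $W\sim p$, draw a component $Z$ from its conditional distribution under $q$. The joint law of $(W,Z)$ has divergence $D(p\|q)$ from the joint law under $q$, where $W_A$ and $W_{\bar A}$ are independent given $Z$. Hence $I(W_A;W_{\bar A}\mid Z)\le D(p\|q)$. Removing the conditioning adds at most $H(Z)\le\log(N+1)$. $\square$

In other words, $k$ bits of mutual information across even one split force circuits of size $2^{\Omega(k)}/n$ for some constraint of polynomial width.

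Call a constraint a *matching* if, for some $A$, the parts $w_A$ and $w_{\bar A}$ determine each other among its possible worlds. Addition constraints are matchings, and so is a conjunction of XORs on disjoint pairs that cover the variables.

**Corollary 4.8 (Determinism).** *Let $S=S^*_{\varepsilon/(100n)}(p)$. If $p$ has zero semantic loss on a matching, then $(nS/\varepsilon)^{O(1)}$ worlds carry at least $1-2\varepsilon$ of its mass.*

*Proof.* For an independent $q$, Cauchy–Schwarz gives $\sum_{w\text{ possible}}\sqrt{q(w_A)q(w_{\bar A})}\le1$. So a cover of size $N$ satisfies $\sum_{w\text{ covered}}\sqrt{p(w)}\le N$. The covered worlds with $p(w)<(\varepsilon/N)^2$ therefore have mass at most $\varepsilon$. At most $(N/\varepsilon)^2$ worlds reach this threshold. Now apply Theorem 4.3(2). $\square$

## 5 Related work

Van Krieken et al. (2024) characterised the independent minima of the semantic loss and bounded the number of mixture components needed to support all possible worlds. They later connected independence to reasoning shortcuts (van Krieken et al., 2025). Mixtures and ensembles are used in practice by Ahmed et al. (2022) and Marconato et al. (2024). Marra et al. (2026) stress that neurosymbolic languages can express dependent concepts, and Badreddine et al. (2026) study approximate compilation. Our theorem quantifies the cost of combining dependent concepts with arbitrary compiled constraints.

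The closest notion to universal tractability is the *omni-compatibility* of Vergari et al. (2021), a syntactic condition on circuits that mixtures of independent distributions satisfy. Theorem 4.3 is a converse at the level of distributions. Such a converse cannot be read off from syntax, because incompatible circuits can sometimes be restructured and then multiplied efficiently (Zhang et al., 2025). Kahdian et al. (2027) give an explicit pair of small decision diagrams whose conjunction needs exponentially large decomposable Boolean circuits. Lower bounds for every member of a class are known for monotone CNFs of bounded arity and degree (Amarilli et al., 2020) and for Tseitin formulas of bounded degree (de Colnet and Mengel, 2021). Ours applies to every distribution and tolerates approximation.

Austin (2018) showed that small dual total correlation gives a mixture of measures close to products in transportation distance. Our Lemma B.1 is a conditioning argument in the same spirit (see also Montanari, 2008), and uses the entropy inequalities of Han (1978) and Shearer (Chung et al., 1986).

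Several other tools are adapted from earlier work. Decomposing a circuit at a node is standard (Martens and Medabalimi, 2014; Bova et al., 2016), and de Colnet and Mengel (2021) choose this node adaptively. Lemma B.2 uses the sequential coupling method of Marton (1986). The seeded program uses universal hashing (Carter and Wegman, 1979), and obtaining a seed from the source itself is an idea from randomness extraction (Gabizon et al., 2006). The estimator in Section 4.2 is standard truncated importance sampling (see Chatterjee and Diaconis, 2018).

## 6 Conclusion

We determined, up to polynomial factors, which perception models support circuit inference under all compiled constraints. They are the models covered by few independent distributions. A substantially more expressive model must therefore be designed for a restricted set of constraints, as in semantic probabilistic layers, or use a different form of inference.

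The result has limits. It concerns the circuits of Section 2, and does not cover arbitrary algorithms or unstructured circuits with negative weights. Its constants are large, its hard programs are artificial, and it does not find the cover efficiently. Natural next steps are to learn covers directly and to obtain similar classifications for restricted constraint languages.

## Appendix A. Additional examples

### A.1 Uncertain traffic lights have no small cover

Let $u$ be uniform on the $3^r$ possible worlds of Example 1.1. For an independent $q$, the sum $\sum_w\sqrt{u(w)q(w)}$ is a product over the lights. Each factor has the form
$$3^{-1/2}\,x^\top\begin{pmatrix}1&1\\1&0\end{pmatrix}x'$$
for unit vectors $x,x'$. It is therefore at most $(1+\sqrt5)/(2\sqrt3)<1/1.07$.

If $p$ is within total variation distance $1/4$ of $u$, a cover of $p$ with error $1/4$ satisfies
$$\tfrac12\le\sum_w\min\Big(u(w),\sum_i q_i(w)\Big)\le\sum_i\sum_w\sqrt{u(w)q_i(w)} .$$
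Hence $N_{1/4}(p)\ge1.07^r/2$.

### A.2 A tractable model need not be close to a small mixture

Let $p$ be uniform on the Boolean worlds of even parity. Two copies of the uniform distribution cover it. Tracking the parity even gives exact circuits of size $O(n\omega)$ for all its posteriors.

Suppose a mixture of $N$ independent distributions is within total variation distance $1/4$ of $p$. Its expectation of $(-1)^{\sum_i w_i}$ is at least $1/2$. So the components with expectation at least $1/4$ have total weight at least $1/3$.

In such a component, let $v_i$ be the probability of the less likely value of variable $i$. Then $\prod_i(1-2v_i)\ge1/4$, so $\sum_i v_i<0.7$. By Markov's inequality, the component gives mass at least $0.9$ to a Hamming ball of radius 6. These balls have mass at least $0.3$ under the mixture, and so at least $0.05$ under $p$. Hence $N=\Omega(2^n/n^6)$.

## Appendix B. Lemmas on entropy and circuits

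We use three standard facts.

- **(F1)** $I(X;X')$ is at most the divergence of the joint law from any product law. It is also at most $\mathbb E\,D(P_{X'\mid X}\|R)$ for any law $R$. Both statements hold conditionally.
- **(F2)** An event of probability at most $2^{-s}$ under $R$ has probability at most $(D(P\|R)+1)/s$ under $P$.
- **(F3)** If $Z$ determines the sets $A$ and $B$, then $|I(W_A;W_B\mid Z,Z')-I(W_A;W_B\mid Z)|\le I(W;Z'\mid Z)$.

For (F3), the difference equals $I(W_A;Z'\mid W_B,Z)-I(W_A;Z'\mid Z)$, and both terms lie between $0$ and $I(W;Z'\mid Z)$.

**Lemma B.1 (Random splits).** *Let $W\sim p$. Let $g(s)=\mathbb E_V H(W_V)$, where $V$ contains each variable independently with probability $s$. Then $g(s)\ge sH(W)$. Moreover, with $L=2g(1/2)-g(1)$, some independent $q$ satisfies $\sum_w\sqrt{p(w)q(w)}\ge2^{-5L/2}$.*

*Proof.* Differentiating one coordinate at a time gives $g'(s)=\sum_i\mathbb E_V H(W_i\mid W_{V\setminus\{i\}})$, which is non-increasing in $s$. So $g$ is concave, and $g(0)=0$. This proves the first claim and also $g'(1/2)\le2g(1/2)$.

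Let $A$ be a uniformly random subset, independent of $W$, so that $L=I(W_A;W_{\bar A}\mid A)$. Given $(W,A)$, independently draw $X$ from the law of $W_A$ given $W_{\bar A}$, and $X'$ from the law of $W_{\bar A}$ given $W_A$. Put $Z=(A,X,X')$. Given $A$, both $(X,W_{\bar A})$ and $(W_A,X')$ have law $p$. Therefore
$$I(W;Z)\le I(W;X\mid A)+I(W;X'\mid A)=2L .$$
Define the independent distribution
$$q_Z(w)=\prod_{i\notin A}p(w_i\mid W_A=X)\prod_{i\in A}p(w_i\mid W_{\bar A}=X') .$$
Each of the two products contributes $g'(1/2)/2$ to $\mathbb E[-\log q_Z(W)]$. This expectation is thus at most $2g(1/2)=H(W)+L$.

Let $p_Z$ be the law of $W$ given $Z$. We have $\mathbb E\,D(p_Z\|p)\le2L$ and $\mathbb E\,D(p_Z\|q_Z)\le L+I(W;Z)\le3L$. Fix a value $z$ at which the two divergences sum to at most $5L$. By Jensen's inequality,
$$\log\sum_w\sqrt{p(w)q_z(w)}\ \ge\ \mathbb E_{p_z}\log\frac{\sqrt{p\,q_z}}{p_z}\ \ge\ -5L/2.\qquad\square$$

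A *colouring* is a vector $c\in\{0,1,2\}^n$. Define two laws on $\{0,1,2\}$ by
$$\nu=(\tfrac{15}{16},\tfrac1{32},\tfrac1{32}),\qquad\nu'=(\tfrac{31}{32},\tfrac1{64},\tfrac1{64}).$$
The *bias* of a random colouring is $D(P_{W,c}\,\|\,P_W\otimes\nu^n)$.

**Lemma B.2 (Removing bias).** *Suppose $Z$ determines a colouring $c$ of bias at most $\kappa$, where $\kappa\ge1$. Using additional randomness, we can construct a colouring $c'$ and a set $F\subseteq[n]$ such that:*

1. *$c'$ has law $(\nu')^n$ and is independent of $W$;*
2. *$c'_i\in\{0,c_i\}$ for all $i\notin F$;*
3. *$Z^+=(Z,c',F,W_F)$ satisfies $I(W;Z^+\mid Z)=O(\kappa\log n)$.*

*Proof.* Let $\pi_i$ be the law of $c_i$ given $(W,c_{<i})$. By the chain rule, $\sum_i\mathbb E\,D(\pi_i\|\nu)\le\kappa$. Let $F$ consist of the $i$ with $\min(\pi_i(1),\pi_i(2))<1/48$. Pinsker's inequality gives $\mathbb E|F|=O(\kappa)$.

Use fresh randomness for each coordinate. For $i\in F$, draw $c'_i$ from $\nu'$. For $i\notin F$ with $c_i\ne0$, set $c'_i=c_i$ with probability $\rho_i=1/(64\pi_i(c_i))\le3/4$. In all remaining cases set $c'_i=0$. Given $(W,c_{<i},c'_{<i})$, the value $c'_i$ has law $\nu'$. This proves claims 1 and 2.

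Listing the elements of $F$ with their values and colours shows that $H(F,W_F,c'_F)=O(\kappa\log n)$. For the remaining colours, we apply (F1) with the reference law that keeps each nonzero colour with probability $1/2$. The divergence of a Bernoulli law with mean $\rho$ from a fair coin is at most $(2\rho-1)^2$. So
$$I(W;c'_{\bar F}\mid Z,F,W_F,c'_F)\le\mathbb E\sum_{i\notin F}\sum_{a=1}^2\frac{(\nu(a)-\pi_i(a))^2}{\pi_i(a)} .$$
The denominators are at least $1/48$, so Pinsker's inequality bounds this by $O(\kappa)$. $\square$

**Lemma B.3 (Separated colours).** *Let $W\sim p$. Suppose $Z$ determines a colouring $c$ of bias at most $\kappa\ge1$, and a set $A$ that contains every variable of colour 1 and none of colour 2. If $I(W;Z)$, $I(W_A;W_{\bar A}\mid Z)$ and $\kappa\log n$ are all $O(K)$, then some independent $q$ satisfies $\sum_w\sqrt{p(w)q(w)}\ge2^{-O(K)}$.*

*Proof.* Take $Z^+$ from Lemma B.2. Then $I(W;Z^+)=O(K)$, and (F3) gives $I(W_A;W_{\bar A}\mid Z^+)=O(K)$. Put $V_a=\{i:c'_i=a\}$. Since $Z^+$ determines $W_F$, moving elements of $F$ between the two sides does not change this conditional information. So we may assume $V_1\subseteq A$ and $V_2\subseteq\bar A$.

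Fix $s\in\{1,\dots,63\}$. Form $T\subseteq V_0$ by keeping each element with probability $(s-1)/62$, using fresh randomness. Then $R=(c',T)$ is independent of $W$, and each variable lies in $T$ with probability $(s-1)/64$. With $g$ as in Lemma B.1,
$$\Delta_s:=2g(\tfrac s{64})-g(\tfrac{s-1}{64})-g(\tfrac{s+1}{64})=I(W_{V_1};W_{V_2}\mid W_T,R).$$
By (F3),
$$\Delta_s\le I(W_{V_1};W_{V_2}\mid W_T,R,Z^+)+I(W;Z^+\mid W_T,R).$$
Splitting $T$ into $T\cap A$ and $T\setminus A$, the chain rule bounds the first term by $I(W_A;W_{\bar A}\mid Z^+)$. The second term is at most $I(W;Z^+,T)=I(W;Z^+)$. Hence $\Delta_s=O(K)$.

Summation by parts gives $2g(1/2)-g(1)=\sum_{s=1}^{63}\min(s,64-s)\Delta_s=O(K)$. Now apply Lemma B.1. $\square$

**Lemma B.4 (Factorising a circuit).** *Let a circuit of size at most $S$ compute the distribution $f$, and let $0<\delta\le1$. There are at most $S$ pairs $(A_v,r_v)$, where $r_v$ is a distribution under which $W_{A_v}$ and $W_{\bar A_v}$ are independent, with the following property. For every world $w$ outside a set of $f$-probability at most $\delta$, there is a vtree each of whose nodes is a set $A_v$ with $f(w)\le S^2r_v(w)/\delta$.*

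*Proof.* A monotone circuit samples a parse tree $T$ by following one child of each sum and both children of each product, and then samples the leaves. For each node $v$ reached with positive probability, let $A_v$ be its scope and $r_v$ the law of the world given $v\in T$. Sampling below $v$ is independent of sampling elsewhere, so $r_v$ factorises as required.

Fix $w$ with $f(w)>0$, and call $v$ *rare* if $\Pr[v\in T\mid w]<1/S$. By a union bound, some parse tree for $w$ has no rare node. Its scopes form a vtree, and each of its nodes satisfies $f(w)\le S\Pr[v\in T,\,W=w]\le Sr_v(w)$.

For a structured circuit, use the nodes $A$ of its vtree, of which there are at most $S$. Let $r_A(w)=f(w_A)f(w_{\bar A})$. Each parse tree contains exactly one product or leaf with scope $A$. So $f$, as a matrix indexed by $w_A$ and $w_{\bar A}$, has rank at most $S$.

Delete zero rows and columns. The rescaled matrix $f/\sqrt{r_A}$ has the same rank, and its operator norm is at most 1 by Cauchy–Schwarz. Hence $\sum_w f(w)^2/r_A(w)\le S$. By Markov's inequality, $f(w)>S^2r_A(w)/\delta$ has $f$-probability at most $\delta/S$. A union bound over $A$ finishes the proof. $\square$

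## Appendix C. Proof of the lower bound

We prove Proposition 4.5. Put $\lambda=\log(nS/\varepsilon)$, so that $\lambda\ge2+\log S$. With $Q$ as in Definition 4.6, let $m$ be the least multiple of 32 such that
$$K:=m\log Q\ge1024\lambda .$$
Then $K=O(\lambda)$ and $m\le m\log n\le K/16$. Let $K_1=C_1K$, where the absolute constant $C_1$ is chosen in Step 2. It suffices to find an independent $q$ with $\sum_{w\in E}\sqrt{p(w)q(w)}\ge2^{-O(K)}$.

### Step 1. Choosing the seed variables

If some $w\in E$ has $p(w)>2^{-K_1}$, the point mass at $w$ suffices. Otherwise, each $w\in E$ has a least $t\ge1$ with $p(w_1,\dots,w_t)\le2^{-K_1}$. The worlds sharing some value $t$ form a set $E_1\subseteq E$ with $p(E_1)>\varepsilon/n$. Put $U=[t]$ and $p_1=p(\cdot\mid E_1)$.

The prefixes of length $t-1$ in $E_1$ each have $p$-probability above $2^{-K_1}$. So under $p_1$,
$$W_U\text{ takes at most }n2^{K_1}\text{ values, each with probability at most }2^{\lambda-K_1}.\tag{1}$$

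Let $\Gamma$ denote the random choices of the seeded program for this $U$ and $m$. Let $P_0$ be the law under which $W\sim p_1$ is independent of $\Gamma$, and put $Y=\beta(W)$. Expressions such as $p_1(\sigma\mid Y)$ denote the probability of the observed value, with $\Gamma$ held fixed.

We will use the following observation twice. Disjoint sets $J_1,J_2\subseteq[m]$ of size $m/32$ define a colouring: a variable has colour $a$ if its block is indexed by $J_a$, and colour 0 otherwise. For fixed $J_1,J_2$, this colouring has law $\nu^n$ and is independent of $W$ under $P_0$. There are at most $3^m$ such pairs.

Now suppose the law of $(W,\Gamma)$ is pointwise at most $200P_0$, and $J_1,J_2$ are chosen in any way. The law of $(W,c)$ is then pointwise at most $200\cdot3^m\,(p_1\otimes\nu^n)$. By the chain rule,
$$\text{the bias of }c\text{ is at most }\log(200\cdot3^m)\le2m.\tag{2}$$

### Step 2. The label hides the seeds

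We show that, with $P_0$-probability at least $0.98$,
$$p_1(\sigma\mid Y)\le2^{-7K/8}.\tag{3}$$

For $J\subseteq[m]$, write $U_J=U\cap\bigcup_{j\in J}B_j$. Say that $W$ is *exposed* if $p_1(W_{U_J})>2^{-2K}$ for some $J$ of size $m/32$. This depends only on $W$ and the blocks. We claim that it has probability less than $1/200$.

Suppose not, and condition on this event. Choose a witness $J_1$ and any disjoint $J_2$ of the same size. Let $c$ be their colouring, and put $V=\{i\in U:c_i=1\}$ and $Z=(c,W_V)$. By (2) and the definition of exposure,
$$I(W;Z)\le I(W;c)+H(W_V\mid c)\le2m+\mathbb E[-\log p_1(W_V)]\le2m+2K .$$
Apply Lemma B.2 and put $V'=\{i\in U:c'_i=1\}$. Then $V'\subseteq V\cup F$, so $Z^+$ determines $W_{V'}$. The first claim of Lemma B.1, applied to $W_U$, gives
$$H(W_U)/64\le H(W_{V'}\mid c')\le I(W;Z^+)=O(K).$$
The constant here does not depend on $C_1$. But (1) gives $H(W_U)\ge K_1-\lambda-\log200$. For a large enough absolute constant $C_1$ this is a contradiction, which proves the claim.

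Next fix the blocks and an unexposed world $w$. The worlds that agree with $w$ on at least $m/32$ of the sets $B_j\cap U$ have total $p_1$-mass at most $2^{m-2K}\le2^{-31K/16}$.

Consider any other world $w'$. If it differs from $w$ on $B_j\cap U$, then $\sigma_j(w')=\sigma_j(w)$ with probability $1/Q$ over the $a_i$. Given the $a_i$, we have $\beta_j(w')=\beta_j(w)$ with probability $1/Q$ over the $b_i$. Different blocks use independent coefficients. So $w'$ has the same seeds and label as $w$ with probability at most $Q^{-2\cdot31m/32}=2^{-31K/16}$.

The expectation of $p_1(\sigma,Y)$ over the coefficients is thus at most $2\cdot2^{-31K/16}$. By Markov's inequality, $p_1(\sigma,Y)\le400\cdot2^{-31K/16}$ except with probability $1/200$. Since there are $2^K$ labels, $p_1(Y)\ge2^{-K}/200$ except with probability $1/200$. Dividing these bounds gives (3), because $80000\le2^{K/16}$.

### Step 3. Both sides of some circuit node contribute to the seeds

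For each $\Gamma$, fix circuits $f_y$ as in Definition 4.2, with cost $S$ and error $\varepsilon/(100n)$. Since $p(E_1)>\varepsilon/n$, we have $p(W\mid Y)\le Sf_Y(W)$ with $P_0$-probability at least $0.99$. Also, $p(Y)\le100\,p_1(Y)$ with $P_0$-probability at least $0.99$. When both hold,
$$p_1(W\mid Y)=\frac{p(W\mid Y)\,p(Y)}{p(E_1)\,p_1(Y)}\le100\cdot2^\lambda f_Y(W).$$

Apply Lemma B.4 to each $f_y$ with $\delta=10^{-4}2^{-\lambda}$. The event that the last inequality holds and $W$ is in the exceptional set has $P_0$-probability at most $0.01$. Hence, with probability at least $0.97$, the world $W$ has a vtree all of whose nodes $A_v$ satisfy
$$p_1(W\mid Y)\le10^6\,2^{2\lambda}S^2\,r_v(W)\le2^{14\lambda}r_v(W).\tag{4}$$

For $A\subseteq[n]$, define its contribution to the seeds by $\sigma^A_j(w)=\sum_{i\in B_j\cap U\cap A}a_iw_i$. The vectors $\sigma^A$ add over disjoint sets, and $\sigma^{[n]}=\sigma$. For each $(\Gamma,Y)$, let $\mathcal L_A$ be the set of the $2^{K/4}$ most probable values of $\sigma^A$ under $p_1(\cdot\mid Y)$. Each value outside $\mathcal L_A$ has probability at most $2^{-K/4}$.

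Call $A$ *predictable* if $\sigma^A(W)\in\mathcal L_A$. The empty set and all singletons are predictable, since their contributions take at most $n$ values.

Suppose the vtree has no node $A$ such that $A$ and $\bar A$ are both unpredictable. If the root is predictable, then $\sigma\in\mathcal L_{[n]}$. Otherwise, descend to an unpredictable node $A$ with two predictable children $A_1,A_2$. Its complement is predictable, so
$$\sigma\in\mathcal L_{A_1}+\mathcal L_{A_2}+\mathcal L_{\bar A}.$$
There are at most $S^2$ choices of $(A_1,A_2)$. In either case, $\sigma$ lies in a set of size at most $(S^2+1)2^{3K/4}$ that depends only on $(\Gamma,Y)$. The probability that this happens together with (3) is at most $(S^2+1)2^{-K/8}\le0.01$.

There is therefore an event of probability at least $0.9$ on which we can choose $v=v(W,\Gamma)$ such that (4) holds and both $A:=A_v$ and $\bar A$ are unpredictable. **From now on we work under the law $P$ obtained by conditioning $P_0$ on this event.**

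Put $Z=(\Gamma,Y,v)$. Given $(\Gamma,Y)$, the index $v$ takes at most $S$ values. Since $D(P\|P_0)\le1$, the chain rule gives
$$\mathbb E\,D\big(P_{W\mid Z}\,\|\,p_1(\cdot\mid Y)\big)\le I(W;v\mid\Gamma,Y)+1\le\lambda.\tag{5}$$
By (F1), (4) and (5),
$$I(W_A;W_{\bar A}\mid Z)\le\mathbb E\,D(P_{W\mid Z}\|r_v)\le15\lambda.\tag{6}$$
We also have
$$I(W;Z)\le I(W;\Gamma)+K+\log S\le K+\lambda.\tag{7}$$

### Step 4. Many blocks are almost fixed on each side

Given $(Z,W_{A\cup U})$, draw a conditionally independent copy $W'$ of $W$. It has label $Y$ and agrees with $W$ on $A\cup U$. By construction and (6),
$$I(W;W'_{\bar A}\mid Z,W_{U\setminus A})=I(W_A;W'_{\bar A}\mid Z,W_{U\setminus A})=I(W_A;W_{\bar A}\mid Z,W_{U\setminus A})\le15\lambda.\tag{8}$$
Conditioning on further functions of $(W,Z)$ can only decrease the left side. In particular, (6) and (8) show that the pair $X=(W_{\bar A},W'_{\bar A})$ satisfies
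$$I(W_A;X\mid Z)\le30\lambda.\tag{9}$$

Let $J'$ be the set of $j$ for which $W$ and $W'$ agree on all of $B_j$. It is determined by $(X,Z)$. We claim that
$$P\big[\,|J'|<m/16\,\big]\le1/4.\tag{10}$$

The two worlds agree on $A\cup U$ and have the same label. So they have the same seeds, and for every $j$,
$$\sum_{i\in B_j\setminus(A\cup U)}(W_i-W'_i)\,\sigma_j^{\,i}=0 .$$
For $j\notin J'$, this makes $\sigma_j$ a root of a nonzero polynomial of degree at most $n$, determined by $(X,Z)$. The pair $(X,Z)$ also determines $\sigma^{\bar A}$. Hence, when $|J'|<m/16$, the vector $\sigma^A=\sigma-\sigma^{\bar A}$ lies in a set $\Lambda(X,Z)$ of size at most $n^mQ^{m/16}\le2^{K/8}$.

Since $A$ is unpredictable, we may remove $\mathcal L_A$ from this set. Put $\Lambda=\emptyset$ when $|J'|\ge m/16$. The event in (10) is then exactly $\{\sigma^A\in\Lambda\}$.

Consider the reference law that keeps the distribution of $(X,Z)$ but redraws $\sigma^A$ from its law under $p_1(\cdot\mid Y)$. Under this law the event has probability at most $2^{K/8}2^{-K/4}=2^{-K/8}$. By (5), (9) and data processing, the true law of $(\sigma^A,X,Z)$ has divergence at most $31\lambda$ from it. So (F2) bounds the true probability by $8(31\lambda+1)/K\le1/4$. This proves (10).

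Let $M'=\bigcup_{j\in J'}B_j\setminus A$. Given $(Z,J')$, the vector $W_{M'}$ is a function of $W$ and also a function of $W'_{\bar A}$. Therefore, by (8) and $H(J')\le m$,
$$H(W_{M'}\mid Z,W_U,J')\le I(W;W'_{\bar A}\mid Z,W_U,J')\le15\lambda+m.\tag{11}$$

Now exchange the roles of $A$ and $\bar A$, using fresh randomness. This gives a set $J''$ of block indices and a set of variables $M''=\bigcup_{j\in J''}B_j\cap A$ that satisfy the analogues of (10) and (11).

### Step 5. Extracting an independent distribution

Put $Z_1=(Z,W_U,J',J'',W_{M'},W_{M''})$. By (1) and (11), $H(Z_1\mid Z)=O(K)$. Together with (6), (7) and (F3), this gives
$$I(W;Z_1)=O(K),\qquad I(W_A;W_{\bar A}\mid Z_1)=O(K).\tag{12}$$

With probability at least $1/2$, both $J'$ and $J''$ have size at least $m/16$. Condition on this event. It is determined by $Z_1$, so each quantity in (12) at most doubles. The law of $(W,\Gamma)$ is now pointwise at most $3P_0$.

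Choose, as functions of $Z_1$, disjoint sets $J_1\subseteq J'$ and $J_2\subseteq J''$ of size $m/32$. By (2), their colouring has bias at most $2m$, and $2m\log n\le K/8$.

Form $A^*$ from $A$ by adding all variables of colour 1 and removing all variables of colour 2. The sets $A$ and $A^*$ differ only within $M'\cup M''$, whose values $Z_1$ determines. So (12) also holds with $A^*$ in place of $A$.

All hypotheses of Lemma B.3 now hold for the current law $p_2$ of $W$. It gives an independent $q$ with $\sum_w\sqrt{p_2(w)q(w)}\ge2^{-O(K)}$. Finally, $p_2$ is supported on $E_1\subseteq E$ and satisfies $p_2\le3p_1\le(3n/\varepsilon)\,p$. Hence
$$\sum_{w\in E}\sqrt{p(w)q(w)}\ \ge\ \sqrt{\frac{\varepsilon}{3n}}\;2^{-O(K)}\ \ge\ \Big(\frac{\varepsilon}{nS}\Big)^{O(1)} .$$
This proves Proposition 4.5 and completes the proof of Theorem 4.3. $\square$
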